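# On the Number of Regressions Needed for Off-Policy Evaluation under Hölder Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-evaluation (FQE) solves one regression per Bellman backup, and its error bound contains a term that decays geometrically in the number $K$ of backups. We determine how far this term can be improved under a completeness assumption used for deep ReLU networks: the Bellman operator maps bounded functions into a $\beta$-Hölder ball in dimension $d$. For a fixed discount factor in $[1/2,1)$, the least worst-case error after $K$ exact backups is $K^{-(\theta+o(1))K}$. The exponent $\theta$ is $\beta/d$ for span methods, $\min\{2\beta/d,\ \beta/d+1/2\}$ for deterministic methods, and $\beta/d+1/2$ for randomized methods. Thus randomization improves the exponent exactly when $\beta<d/2$. When the Hölder radius exceeds a constant, the deterministic cost of relative error $\varepsilon\le1/4$ at horizon $H$ is of order $\log(H/\varepsilon)/\log\log(H/\varepsilon)$ exact backups. The deterministic and randomized exponents persist under $L^2$ regression errors with concentrability as the only coverage condition, provided the horizon and the concentration coefficient are subpolynomial in the inverse accuracy.

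## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a policy from logged transitions. FQE does so by fitting a sequence of regressions, each of which approximates one Bellman backup. With deep networks every regression is a training run, so the number of regressions is a natural measure of cost.

Anonymous (2020) analyzes FQE with deep ReLU networks under Hölder completeness and concentrability. With $V_{\max}=1$, Proposition 1 of that paper reads

$$|v_K-v^\pi|\le \sqrt\kappa\,H\eta+2\sqrt H\,\gamma^{K/2}.\tag{1}$$

Here $H=1/(1-\gamma)$, $\kappa$ is the concentration coefficient, and $\eta$ bounds each regression error in $L^2$ of the data distribution. Reaching the first term takes on the order of $H\log(1/\eta)$ regressions. In that analysis, smoothness only serves to make $\eta$ small.

We show that smoothness also determines the number of regressions. For fixed $\gamma\in[1/2,1)$, the minimax error after $K$ exact backups is $K^{-(\theta+o(1))K}$, where

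$$\theta_{\rm span}=\frac\beta d,\qquad \theta_{\rm det}=\frac\beta d+\min\Big\{\frac\beta d,\frac12\Big\},\qquad \theta_{\rm ran}=\frac\beta d+\frac12.\tag{2}$$

Span methods include FQE and its momentum, anchored, Anderson and Krylov variants. They are suboptimal at every smoothness. Deterministic methods attain the best exponent if and only if $\beta\ge d/2$.

The horizon enters our upper bounds only through a polynomial prefactor. For a large enough Hölder radius, we show that the resulting $\log H/\log\log H$ backups are necessary for deterministic methods, even at constant relative error.

The gain survives regression errors. If $\kappa H=\eta^{-o(1)}$, we attain the first term of (1), with constant $1+o(1)$, using an asymptotically minimal number of backups. With $n$ samples from a distribution of bounded density and $\kappa H=n^{o(1)}$, at most $(1/4+o(1))\log n/\log\log n$ network fits give the statistical rate stated by Anonymous (2020).

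**Outline.** Section 2 defines the model and reviews earlier work. Section 3 gives the algorithm and the propositions that lead to Theorems 1 and 2. Section 4 discusses their scope. The proofs are in the appendices.

## 2 Background and Related Literature

### 2.1 Off-Policy Evaluation Problem

The state-action space is $\mathcal X=\mathcal S\times\mathcal A=[-1/2,1/2]^d$, with at least one state coordinate. An arbitrary target policy $\pi$ and the transition law induce a Markov kernel $P$ on $\mathcal X$. We normalize $V_{\max}=1$, so rewards and their mean $r$ are bounded by $1-\gamma$ in absolute value. Throughout, $\gamma\in[1/2,1)$.

The Bellman operator is $Tf=r+\gamma Pf$, with fixed point $Q^\pi$. The target is $v^\pi=\rho(Q^\pi)$, where $\rho$ is the initial state-action distribution. Logged state-action pairs are drawn from $\mu$.

**Additional Notations.** We put $\alpha=\beta/d$. An unmarked $\|\cdot\|$ is the supremum norm or the relevant operator norm, $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The bounded Borel functions on a set $\Omega$ form the space $\mathcal B(\Omega)$. Unless stated otherwise, constants $c,C,K_0$ depend only on $\beta$, $d$ and the radius $B$ below, and may change between lines.

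### 2.2 Related Literature

Later analyses of nonparametric FQE refine its statistical error (Nguyen-Tang et al., 2022; Ji et al., 2023; Wang et al., 2024). For the iteration error in general MDPs, Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove geometric lower bounds under a span condition. Lee and Ryu note that methods violating this condition might do better. Faster geometric rates follow from an approximate model (Rakhsha et al., 2022) or from deflation (Lee et al., 2024). Our preconditioner uses the operator splitting of Rakhsha et al.

Superlinear convergence of Krylov methods for compact operators is classical (Nevanlinna, 1993), and our span upper bound is an instance of that theory. The complexity of smooth Bellman and Fredholm equations has also been studied with point evaluations of the kernel as queries, where the rates are polynomial (Chow and Tsitsiklis, 1989; Heinrich and Mathé, 1993; Rust, 1997). For matrix-vector queries, Braverman et al. (2020) and Dereziński et al. (2026) prove randomized lower bounds in terms of dimension and condition number, and find Krylov methods essentially optimal. We know of no earlier determination of $\theta_{\rm det}$, of $\theta_{\rm ran}$, or of the horizon dependence under Hölder completeness.

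We borrow several techniques. The lower bounds use resisting oracles (Nemirovski and Yudin, 1983) and the hidden random matrix method of the matrix-vector literature. The upper bounds use width estimates (Kashin, 1977; Garnaev and Gluskin, 1984; Pajor and Tomczak-Jaegermann, 1986) and the multiplicativity of Weyl numbers (Pietsch, 1980). Regression errors are handled with empirical interpolation (Barrault et al., 2004) and iterative refinement (Wilkinson, 1963).

### 2.3 Methods Based on Backups

A method knows $\gamma,\rho,\mu,\pi,\beta,B$. It adaptively submits Borel functions $f$ with $\|f\|\le1$ and then outputs a number $\hat v$. An *exact backup* returns $Tf$. An *$\eta$-accurate backup* returns any bounded Borel $g$ with $\|g-Tf\|_\mu\le\eta$, chosen with knowledge of the past. This is all that (1) uses about a regression. Only backups are counted.

In a *span method*, each query is a linear combination of earlier responses and the constant function. The output is unrestricted.

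For span, deterministic and randomized methods, define $e_K^{\rm span}$, $e_K^{\rm det}$ and $e_K^{\rm ran}$ as follows. Each is the infimum of the $\varepsilon$ for which some method of that type, using $K$ exact backups, has $|\hat v-v^\pi|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumption 3.1 below.

### 2.4 Regularity of the Regression Functions

Write $\beta=\beta_0+\zeta$ with $\beta_0$ an integer and $\zeta\in(0,1]$. The ball $\mathcal G(\beta,d,B)$ contains the functions whose partial derivatives of orders $0,\dots,\beta_0$ are bounded by $B$, and whose derivatives of order $\beta_0$ are $\zeta$-Hölder with constant $B$.

## 3 Policy Evaluation with Few Regressions

### 3.1 Algorithm

One backup gives $r=T0$. After rescaling, each further backup applies $A=\gamma P$ to one function. It remains to solve $(I-A)u=b$ with $b=r$.

**Algorithm 1: Preconditioned minimal-residual evaluation**

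*Require:* a function $b$, access to $f\mapsto Af$, and a budget $K$.

1. Spend $o(K)$ queries to build a linear preconditioner $S$.
2. Compute $f_0=Sb$ and $f_{i+1}=f_i-S(I-A)f_i$ while the budget allows.
3. Output $u\in{\rm span}\{f_i\}$ minimizing $\|b-(I-A)u\|$.

The span version takes $S=I$. The deterministic version fits a surrogate operator to the responses on fixed probes, at resolutions from about $K$ to about $K^2$ cells. The randomized version fits a short sequence of surrogates, each on Gaussian noise passed through the errors of its predecessors. Appendix A.3 defines both.

### 3.2 Error Bounds

**Assumption 3.1 (Completeness).** For fixed $\beta>0$ and $B\ge1$, we have $Tf\in\mathcal G(\beta,d,B)$ for every Borel $f$ with $\|f\|\le1$.

Anonymous (2020) assumes this with $B=1$ for all bounded quantized ReLU networks $f$, of any size. The two formulations are equivalent. Such networks are dense in the unit ball of continuous functions. The property $Tf\in\mathcal G$ passes to bounded pointwise limits by dominated convergence and Arzelà–Ascoli, and hence to all Borel $f$ in the unit ball.

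**Assumption 3.2 (Concentrability).** We have $(1-\gamma)\sum_{t\ge0}\gamma^t\|d(\rho P^t)/d\mu\|_\infty\le\kappa$.

This is the part of the source's concentrability assumption that the proof of (1) uses, namely the part concerning the target policy. We need it only for inexact backups.

**Proposition 1 (Lower bounds).** *For $K\ge K_0$,*

$$e_K^{\rm span}\ge(cK^{-\alpha})^K,\qquad e_K^{\rm det}\ge(cK^{-2\alpha})^K,\qquad e_K^{\rm ran}\ge\Big(\frac{K^{-\alpha-1/2}}{\log K}\Big)^K.$$

*These bounds already hold on instances with $B=1$ and $\kappa=2$.*

Completeness allows $N$ cells to carry transitions of strength $N^{-\alpha}$. A path through $K$ cells defeats span methods. Against a deterministic method, we hide each step of the path in about $K$ cells, for a total of order $K^2$. Against a randomized method, we use a Gaussian matrix on order $K$ cells, at a price of about $K^{-1/2}$ per step. The last two constructions balance at $\beta=d/2$.

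**Proposition 2 (Horizon).** *There is $B_0=B_0(\beta,d)$ such that $e_K^{\rm det}\ge1/3$ whenever $B\ge B_0$, $K\ge2$ and $H\ge K^{CK}$. This already holds on instances with $\kappa=3$.*

We state the upper bound in a form that tolerates perturbations. For a known Borel set $\Omega\subseteq\mathcal X$, define $A_0f=\gamma P(f1_\Omega)|_\Omega$ on $\mathcal B(\Omega)$.

**Proposition 3 (Upper bounds).** *Let Assumption 3.1 hold and $K\ge K_0$. Suppose all answers agree with one linear operator $A$ satisfying $\|A-A_0\|\le2^{-K}/H$. This operator may depend on the whole run, provided no answer depends on later random draws. Then each version of Algorithm 1, with its exponent $\theta$ from (2), uses at most $K$ queries and returns $u$ with*

$$\|b-(I-A)u\|\le H^C(K^{-\theta}\log^CK)^K\|b\|.$$

*For the randomized version, this holds with probability at least $1-C/\log K$.*

These propositions give the first main result.

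**Theorem 1.** *Under Assumption 3.1, for $K\ge K_0$ and each $\bullet\in\{{\rm span},{\rm det},{\rm ran}\}$,*

$$\Big(\frac{K^{-\theta_\bullet}}{\log K}\Big)^K\le e_K^\bullet\le H^C\big(K^{-\theta_\bullet}\log^CK\big)^K.$$

*If $B\ge B_0$, the least number of exact backups with which a deterministic method attains error $\varepsilon$ is*

$$\Theta\Big(\frac{\log(H/\varepsilon)}{\log\log(H/\varepsilon)}\Big),\qquad\text{uniformly in }H\ge2\text{ and }\varepsilon\le1/4.$$

*Proof.* The lower bounds follow from Proposition 1 and $e_K^{\rm det}\ge e_K^{\rm ran}$. For the upper bounds, query $T0$ and apply Proposition 3 with $\Omega=\mathcal X$, $b=r$ and budget $K-1$. Output $\rho(u)$ and use $\|(I-A)^{-1}\|\le H$. For the last claim, combine these bounds with Proposition 2, noting that $\max\{\log H,\log(1/\varepsilon)\}\ge\frac12\log(H/\varepsilon)$. □

An $\eta$-accurate response can be arbitrarily wrong where $\mu$ is small, and a preconditioner can carry that error to states that matter. The next result shows that this can be prevented without further coverage assumptions.

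**Theorem 2.** *Let Assumptions 3.1 and 3.2 hold, and let $\eta\to0$ with $\log(\kappa H)=o(\log(1/\eta))$. For $\bullet\in\{{\rm det},{\rm ran}\}$, there is a method of that type which uses*

$$\frac{1+o(1)}{\theta_\bullet}\,\frac{\log(1/\eta)}{\log\log(1/\eta)}\tag{3}$$

*$\eta$-accurate backups and attains $|\hat v-v^\pi|\le(1+o(1))\sqrt\kappa H\eta$. In the randomized case this holds with probability $1-o(1)$. Conversely, if $\kappa\ge2$, any method of that type that guarantees error $O(\sqrt\kappa H\eta)$ with probability $2/3$ needs at least $1-o(1)$ times as many backups.*

**Corollary 1 (Deep ReLU networks).** *Let Assumptions 3.1 and 3.2 hold with $\kappa H=n^{o(1)}$. Suppose $\mu$ is unknown and has a density bounded by a known constant. From $n$ i.i.d. transitions, a randomized estimator using*

$$\Big(\frac{2\beta d}{(2\beta+d)^2}+o(1)\Big)\frac{\log n}{\log\log n}$$

*least-squares fits of fixed-depth quantized ReLU networks satisfies, with probability $1-o(1)$,*

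$$|\hat v-v^\pi|\le C\sqrt\kappa H\Big(\frac{\log^2n}{n}\Big)^{\beta/(2\beta+d)}.$$

*Here $C$ also depends on the density bound.*

This is within the rate $\sqrt\kappa Hn^{-\beta/(2\beta+d)}\log n$ of Anonymous (2020), whose bound calls for order $H\log n$ fits.

## 4 Discussion

Under Hölder completeness, the geometric iteration error of FQE can be replaced by a superlinear one, and (2) gives the best exponents. Reaching the best deterministic or randomized exponent requires backing up functions outside the span of the previous iterates.

The lower bounds apply to methods that learn about the MDP only through backups. They do not restrict estimators that use the transitions in other ways, and we do not claim that the rate in $n$ is minimax for the scalar $v^\pi$. The upper bounds are asymptotic and carry large logarithmic factors. Whether Proposition 2 extends to randomized methods is left open.

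## Appendix A. Proofs

### A.1. Proof of Proposition 1

**Step 1: Embedding a matrix problem.** Take $2N$ rescaled copies $\phi_i^\omega:\mathcal X\to[0,1]$ of a smooth bump, indexed by $i\le N$ and $\omega=\pm1$. They are supported in disjoint cubes of side $\asymp N^{-1/d}$, and each equals one on a smaller cube. Every combination with coefficients in $[-1,1]$ lies in $\mathcal G(\beta,d,CN^\alpha)$.

Pick points $z_i^\omega$ in the smaller cubes with distinct state coordinates. At each of these states, let $\pi$ choose the action coordinate of the point. Every kernel that moves only to these points is then induced by an MDP and $\pi$. Let $\mu$ be uniform on all $2N$ points, and let $\rho$ be uniform on the $z_i^+$.

Put $\tau=c_0N^{-\alpha}\le1/4$. Fix $b\in[-1,1]^N$ and a nonnegative matrix $W$ whose rows and columns all sum to $\tau$. For an unknown matrix $M$ with $|M_{ij}|\le W_{ij}$, define

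$$r=(1-\gamma)\tau\sum_{i,\omega}\omega b_i\phi_i^\omega,$$

$$P(x,\cdot)=\rho+\sum_{i,\omega}\phi_i^\omega(x)\Big(\sum_{j,\omega'}\frac{W_{ij}+\omega\omega'M_{ij}}2\,\delta_{z_j^{\omega'}}-\tau\rho\Big).$$

This is a Markov kernel. If $\|f\|\le1$, then $\|Tf\|\le1$, and $Tf$ is a constant plus a combination of bumps with coefficients at most $3\tau$ in absolute value. So Assumption 3.1 holds with $B=1$ when $c_0$ is small.

If a probability measure $\nu$ satisfies $\nu\le2\mu$, then $\nu P$ gives each point mass at most $(1-\tau)/N+\tau/N$. Hence $\rho P^t\le2\mu$ for all $t$.

Let $u(f)_j=(f(z_j^+)-f(z_j^-))/2$. The response $Tf$ depends on $M$ only through $Mu(f)$, and

$$u(Tf)=(1-\gamma)\tau b+\gamma Mu(f).\tag{4}$$

The Bellman equation on the points is solved by $Q^\pi(z_i^\omega)=h+\omega q_i$, where $q=(1-\gamma)\tau(I-\gamma M)^{-1}b$ and $(1-\gamma)h=\gamma(1-\tau)\mathbf 1^\top q/N$. Therefore

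$$v^\pi=\frac{\tau(1-\gamma\tau)}N\,\mathbf 1^\top(I-\gamma M)^{-1}b.\tag{5}$$

**Step 2: Span methods.** Let $N=K+1$ and $b=\mathbf e_1$, and let $W$ be $\tau$ times the cyclic shift. Set $M\mathbf e_i=\tau\mathbf e_{i+1}$ for $i<K$, $M\mathbf e_K=\pm\tau\mathbf e_{K+1}$ and $M\mathbf e_{K+1}=0$.

By (4), the $t$-th query has $u(f)\in{\rm span}\{\mathbf e_1,\dots,\mathbf e_{t-1}\}$. The two signs therefore give the same $K$ responses. By (5), their values differ by at least $\tau(\tau/2)^K/N$. This proves the first bound.

**Step 3: Deterministic methods.** Split $N=2K(K+2)$ indices into blocks $I_0,\dots,I_{K+1}$ of size $2K$. Let $W$ equal $\tau/(2K)$ on each $I_{t+1}\times I_t$, cyclically, and zero elsewhere. We construct

$$M=\frac\tau{2K}\sum_{t=0}^Ky_{t+1}y_t^\top,\qquad b=y_0=\mathbf 1_{I_0},$$

where $y_t\in[-1,1]^N$ is supported on $I_t$.

When the query vector $u_t$ arrives, choose $y_t$ to be a vertex of the polytope $\{y\in[-1,1]^{I_t}:y\perp u_1,\dots,u_t\}$. At least $2K-t\ge K$ of its coordinates are $\pm1$. Answer with

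$$\frac\tau{2K}\sum_{i<t}y_{i+1}\langle y_i,u_t\rangle.$$

This equals $Mu_t$, because $y_t,\dots,y_K$ are all chosen orthogonal to $u_t$.

Both choices $y_{K+1}=\pm\mathbf 1_{I_{K+1}}$ agree with all the answers. By (5), their values differ by

$$\frac{2\tau(1-\gamma\tau)}{K+2}\prod_{t=0}^K\frac{\gamma\tau\|y_t\|_2^2}{2K}\ge\frac\tau{K+2}\Big(\frac\tau4\Big)^{K+1}.$$

Since $\tau\asymp K^{-2\alpha}$, the second bound follows.

**Step 4: A random matrix keeps the residual large.** Let $N=2K$, $W_{ij}=\tau/N$ and $b=\mathbf 1$. Put $Y=\gamma M=\sigma Z$, where $Z$ has independent standard Gaussian entries and $\sigma=\gamma\tau/(4N\sqrt{\log N})$.

The event $\mathcal E=\{\max|Z_{ij}|\le4\sqrt{\log N}\}$ has probability $1-o(1)$. On it, $M$ is admissible and $\|Y\|_2\le1/4$. Extend the method arbitrarily to transcripts that no admissible matrix produces. By (5), its task is to estimate

$$\Theta=a^\top(I-Y)^{-1}a,\qquad a=\mathbf 1/\sqrt N.$$

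Condition on the random seed. By orthonormalizing and padding, we may assume that the query vectors $u_1,\dots,u_K$ are orthonormal. Given the first $t$ answers, the restriction of $Z$ to the orthogonal complement of $u_1,\dots,u_t$ is still standard Gaussian.

Let $E_t=(I-Y){\rm span}\{u_1,\dots,u_t\}$, and let $\delta_t$ be the Euclidean distance from $a$ to $E_t$. Project $(I-Y)u_{t+1}$ onto $E_t^\perp$ and onto $(E_t+\mathbb Ra)^\perp$, obtaining $y$ and $y'$ respectively. Plane geometry in $E_t^\perp$ gives

$$\delta_{t+1}=\delta_t\|y'\|_2/\|y\|_2.$$

Given the past, $y'/\sigma$ is a shifted standard Gaussian vector in dimension at least $K$. Hence $\|y'\|_2\le\sigma\sqrt N/4$ has probability at most $\Pr(\chi_K^2\le K/8)\le e^{-cK}$. On $\mathcal E$ we have $\|y\|_2\le2$. So, with probability $1-o(1)$,

$$\delta_K\ge(\sigma\sqrt N/8)^K.\tag{6}$$

**Step 5: From the residual to the value.** Let $\Pi$ be the orthogonal projection onto the span of the queries. The vectors $q=(I-Y\Pi)^{-1}a$ and $w=(I-\Pi)q$ are determined by the transcript. Since $a=w+(I-Y)\Pi q$, we have $\|w\|_2\ge\delta_K$. We may discard transcripts for which $q$ is undefined or $w=0$, as they are incompatible with $\mathcal E$ and (6).

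Put $u=w/\|w\|_2$, $g=Zu$, $Y'=Y(I-uu^\top)$ and $R=(I-Y')^{-1}$. Given the transcript and $Y'$, the vector $g$ is standard Gaussian. Also $Ra=q$, because $Y'q=Y\Pi q$.

Write the estimate as $\hat\Theta=a^\top q+t\|w\|_2$, where $t$ is determined by the transcript. The Sherman–Morrison formula gives

$$\frac{\Theta-\hat\Theta}{\|w\|_2}=\frac{\sigma a^\top Rg}{1-\sigma u^\top Rg}-t=\frac{\sigma(a+tu)^\top Rg-t}{1-\sigma u^\top Rg}.$$

On $\mathcal E$ we have $\|Y'\|_2\le1/4$ and $\|\sigma Rg\|_2\le1/3$. There, an error of at most $\sigma\|w\|_2/K$ forces

$$|t|\le3/4\qquad\text{and}\qquad|\sigma(a+tu)^\top Rg-t|\le2\sigma/K.$$

When $|t|\le3/4$ and $\|Y'\|_2\le1/4$, this Gaussian variable has conditional standard deviation at least $\sigma/5$. So such a small error has probability $O(1/K)$.

Thus, with probability $1-o(1)$, the instance is admissible and

$$|\hat v-v^\pi|\ge\frac{\tau\sigma}{2K}\Big(\frac{\sigma\sqrt N}8\Big)^K.$$

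Since $\sigma\sqrt N\asymp K^{-\alpha-1/2}/\sqrt{\log K}$, averaging over the seed and the matrix proves the third bound. □

### A.2. Proof of Proposition 2

**Setup.** Let $N=K(K+2)$ and $\tau=N^{-\alpha-1}$. Fix a smooth $\chi:\mathcal X\to[0,1]$ that equals zero for $x_1\le0$ and one for $x_1\ge1/4$. As in A.1, place bumps $\phi_0,\dots,\phi_N$ and points $z_0,\dots,z_N$ in $\{x_1<0\}$. Add a point $z_*$ with $\chi(z_*)=1$. For probability measures $\nu_i$ on these points, set

$$r=(1-\gamma)\chi,\qquad P(x,\cdot)=\chi(x)\delta_{z_*}+(1-\chi(x))\delta_{z_0}+\tau\sum_i\phi_i(x)(\nu_i-\delta_{z_0}).$$

Assumption 3.1 holds with a radius $B_0(\beta,d)$. Let $\rho=\delta_{z_0}$. Let $\mu$ give mass $1/3$ to each of $z_0,z_*$ and mass $1/(3N)$ to every other point. Since $\tau\le1/N$, we have $\rho P^t\le3\mu$ for all $t$. The response to $f$ is determined by $f$ and the numbers $\nu_i(f)$.

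**Step 1: Answering the queries.** Split $z_1,\dots,z_N$ into $K$ groups of size $K+2$. Let $p_0=\delta_{z_*}$, and let $p_1$ be uniform on $z_1,\dots,z_N$.

When $f_t$ arrives, choose a nonzero signed measure on group $t$ that annihilates $1,f_1,\dots,f_t$. Add to $p_t$ the largest multiple of it that preserves nonnegativity, and call the result $p_{t+1}$. For some point $z_{i_t}$ of group $t$,

$$p_t(z_{i_t})=1/N,\qquad p_{t+1}(z_{i_t})=0.$$

Fix $\nu_{i_t}=p_{t-1}$. Answer using the fixed measures for $i_1,\dots,i_t$, and using the number $p_t(f_t)$ for all other indices.

We have $p_{t'}(f_t)=p_t(f_t)$ whenever $t'\ge t$. So the answers agree with all later assignments. They also agree with both of the following completions: every unassigned $\nu_i$, including $\nu_0$, equals $p_{K+1}$, or every one equals $p_K$.

**Step 2: Comparing the values.** The measure $p_{K+1}$ vanishes at all $z_{i_t}$. In the first completion the chain never reaches $z_*$, so $v^\pi=0$.

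In the second, the path $z_0,z_{i_K},\dots,z_{i_1},z_*$ has probability at least $(\tau/N)^{K+1}$. Every $z_i$ moves to $z_0$ with probability at least $1/2$. The hitting time $t_*$ of $z_*$ therefore satisfies $\mathbb Et_*\le2(K+2)(N/\tau)^{K+1}$. If $H\ge K^{CK}$, then

$$v^\pi=\mathbb E\gamma^{t_*}\ge1-\mathbb Et_*/H\ge2/3.$$

The method errs by at least $1/3$ on one of the two instances. □

### A.3. Proof of Proposition 3

All estimates are for $K\ge K_0$. The hypotheses give $\|A\|\le2$ and $\|(I-A)^{-1}\|\le2H$.

**Step 1: Interpolation on $\Omega$.** Consider the polynomials of degree at most $\beta_0$, restricted to the intersection of $\Omega$ with a dyadic cube of side $2^{-j}$. Choose interpolation nodes for this space whose Vandermonde determinant is at least half its supremum in absolute value. By Cramer's rule, the Lagrange functions are bounded by two.

Doing this in every cube gives a projection $\Pi_j=L_jR_j$, where $R_j$ samples at the nodes and $L_j$ interpolates. For a constant $\Lambda$, its rank is at most $\Lambda2^{jd}$ and $\|L_j\|_{\ell_\infty\to\mathcal B(\Omega)}\le\Lambda$. The ranges increase with $j$.

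Choose $j_0$ so that $k=2^{j_0d}\asymp K/\log^5K$, and put

$$j_1=\lceil2+2/\alpha\rceil j_0,\qquad J=\Pi_{j_1}=LR,\qquad m=\lceil\log k\rceil,\qquad\lambda=m^3k^{-\theta}.$$

Then $N:={\rm rank}\,J\le k^C$ and $2^{-K}\le2^{-j_1\beta}\le k^{-2\alpha-2}$. Since $A_0f=(T(f1_\Omega)-T0)|_\Omega$, Taylor's theorem gives

$$\|(I-\Pi_j)A\|\le C2^{-j\beta}\qquad(j\le j_1).\tag{7}$$

**Step 2: Surrogates.** Call an operator $E$ *$C$-smoothing* if $\|E\|\le Ck^{-\alpha}$ and $\|(I-\Pi_j)E\|\le C2^{-j\beta}$ for $j_0\le j\le j_1$. By (7) and the nesting of the ranges, both $A'=(I-\Pi_{j_0})A$ and $JA'J$ are $C_1$-smoothing, for a known constant $C_1$.

Given a subspace $V$ of the range of $J$, query $A$ on a spanning set of $V$. Choose a $C_1$-smoothing operator $\tilde A=L\tilde MR$ that agrees with $JA'$ on $V$. This is a convex feasibility problem in the matrix $\tilde M$, and $JA'J$ is feasible. Take the solution of least Frobenius norm, and define

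$$D=(I-\tilde A)^{-1}(A'-\tilde A).$$

Applying $D$ costs one query. The identity $D=A'-\tilde A+\tilde AD$ shows that $D$ is $C$-smoothing. For $v\in V$ we have $(A'-\tilde A)v=(I-J)A'v$, so $\|Dv\|\le Ck^{-2\alpha-2}\|v\|$.

Define the norm $\|f\|_V=\inf_{v\in V}(\|f-v\|+\|v\|/k)$. It satisfies

$$\|f\|/k\le\|f\|_V\le\min\{\|f\|,\ 2\,{\rm dist}(f,V)+\|f\|/k\}.\tag{8}$$

Writing $f=(f-v)+v$ in the bounds on $D$ gives

$$\|Df\|\le Ck^{-\alpha}\|f\|_V,\qquad\|(I-\Pi_j)Df\|\le C2^{-j\beta}\|f\|_V\quad(j_0\le j\le2j_0).\tag{9}$$

Steps 3 and 4 each use at most $Ckm^2$ queries to build surrogates $\tilde A_1,\dots,\tilde A_m$ whose operators $D_1,\dots,D_m$ have the following property.

**(P)** For $1\le i\le m$, the map $D_m\cdots D_{i+1}L:\ell_2^N\to\mathcal B(\Omega)$ is within $\Lambda k\lambda^{m-i}$ of a map of rank at most $Ckm^2$.

**Step 3: Deterministic probes.** For $j_0\le j\le2j_0$, apply Lemma 1 to the identity map on the node values at level $j$. It yields a subspace $U_j$ of dimension at most $k$ such that

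$${\rm dist}_\infty(y,U_j)\le C\sqrt{m/k}\,\|y\|_2\quad\text{for all }y.$$

These subspaces do not depend on $A$ and are fixed in advance. Take $V=\sum_jL_jU_j$, which has dimension at most $Ckm$. Let every $D_t$ be the resulting operator $D$.

We claim the following. If $F$ is a linear map on a Euclidean space with $\|Fz\|_V\le\|z\|_2$, then $\|DFz\|_V\le\lambda\|z\|_2$ on a subspace of codimension at most $Ckm$.

Put $\Delta_{j_0}=\Pi_{j_0}$ and $\Delta_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. By (9), every row of the matrix $M_j=R_j\Delta_jDF$ has Euclidean norm at most $C2^{-j\beta}$. Its Frobenius norm is thus at most $C2^{j(d/2-\beta)}$.

Restrict $z$ to be orthogonal to the top $k$ right singular vectors of each $M_j$, for $j_0\le j\le2j_0$. Then $\|M_jz\|_2\le C2^{j(d/2-\beta)}k^{-1/2}\|z\|_2$. Since $\Delta_jDFz=L_jM_jz$,

$${\rm dist}(\Delta_jDFz,V)\le C\sqrt m\,\frac{2^{j(d/2-\beta)}}k\,\|z\|_2.$$

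The fraction is monotone in $j$. It equals $k^{-\alpha-1/2}$ at $j=j_0$ and $k^{-2\alpha}$ at $j=2j_0$, so it is at most $k^{-\theta_{\rm det}}$.

By (9), the remainder $(I-\Pi_{2j_0})DFz$ has norm at most $Ck^{-2\alpha}\|z\|_2$, and $\|DFz\|/k\le Ck^{-\alpha-1}\|z\|_2$. Summing over $j$ and using (8) gives $\|DFz\|_V\le Cm^{3/2}k^{-\theta_{\rm det}}\|z\|_2\le\lambda\|z\|_2$. This proves the claim.

Apply the claim $m-i$ times, starting from $L/\Lambda$. By (8), $\|D^{m-i}Lz\|\le\Lambda k\lambda^{m-i}\|z\|_2$ on a subspace of codimension at most $Ckm^2$. Splitting $z$ orthogonally along this subspace gives (P).

**Step 4: Randomized probes.** Start with $F_1=L$. Given $F_t:\ell_2^{tN}\to\mathcal B(\Omega)$, draw fresh standard Gaussian vectors $g_1,\dots,g_k$. Build $D_t$ from $V_t={\rm span}\{JF_tg_i\}$, and set

$$F_{t+1}(z,z')=\lambda^{-1}D_tF_tz+Lz'.$$

Evaluating $F_t$ costs $t-1$ queries, so the $m$ stages cost at most $km^2$.

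The operator $A$ may depend on the draws. Let $F_t^0$ be given by the same recursion and the same surrogates, with $A_0$ in place of $A$. It is determined before the draws of stage $t$, and

$$\|F_t-F_t^0\|\le(C/\lambda)^m2^{-K}\le2^{-K/2}.$$

Apply Lemma 1 conditionally to $RF_t^0$, followed by Markov's inequality and a union bound. With probability at least $1-1/m$, for all $t\le m$,

$$\sup_{\|z\|_2\le1}{\rm dist}(JF_tz,V_t)\le Cm^2\big(\|F_t^0\|\sqrt{m/k}+2^{-K/2}\sqrt{mN}\big).$$

On this event we show by induction that $\|F_t\|\le\Lambda+1$ and $\|(I-J)F_t\|\le1/k$. Both hold at $t=1$. If they hold at $t$, then (8) and (9) give

$$\|D_tF_t\|\le Cm^{5/2}k^{-\alpha-1/2}\le\lambda.$$

Hence $\|F_{t+1}\|\le\Lambda+1$ and $\|(I-J)F_{t+1}\|\le Ck^{-2\alpha-2}/\lambda\le1/k$.

Restricting $D_mF_m$ to one block of coordinates now gives $\|D_m\cdots D_{i+1}L\|\le\lambda^{m-i}$ for $i<m$. The case $i=m$ of (P) is immediate, so (P) holds.

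**Step 5: The product of the errors.** Put $\bar D=D_m\cdots D_1$ and $\bar J=I-J$. Expanding according to the first occurrence of $J$,

$$\bar D=\sum_{i=1}^m(D_m\cdots D_{i+1}L)\,RD_i\,(\bar JD_{i-1})\cdots(\bar JD_1)+(\bar JD_m)\cdots(\bar JD_1).$$

We have $\|\bar JD_t\|\le\lambda$ and $\|RD_i\|_{\mathcal B(\Omega)\to\ell_2}\le\sqrt N$. By (P), the distance from $\bar D$ to the operators of rank at most $Ckm^3$ is at most

$$m\Lambda k\sqrt N\lambda^{m-1}+\lambda^m\le(C\lambda)^m=:\delta.$$

The inequality holds because any fixed power of $k$ is at most $C^m$.

**Step 6: The preconditioner.** Define $Sf=y_m$, where $y_0=0$ and

$$y_t=(I-\tilde A_t)^{-1}\big(f+(A'-\tilde A_t)y_{t-1}\big).$$

This costs $m-1$ queries. Each step multiplies the error $y_{t-1}-(I-A')^{-1}f$ by $D_t$. Hence $S=(I-\bar D)(I-A')^{-1}$ and $\|S-I\|\le Ck^{-\alpha}$.

Algorithm 1 computes $f_i=X^iSb$, where

$$X=I-S(I-A)=\bar D+S\Pi_{j_0}A.$$

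We have $\|X-A\|\le Ck^{-\alpha}$, $\|X\|\le3$ and $\|(I-X)^{-1}\|\le4H$. By (7) at a fixed level, $X$ is within $1/40$ of an operator of constant rank. By Step 5, it is within $\delta$ of an operator of rank $p\le Ckm^3$.

Computing $f_i$ and $Af_i$ for $0\le i\le\ell$ costs $m(\ell+1)$ queries. Take the largest $\ell$ that the remaining budget allows. Since $(I-A)^{-1}b=(I-X)^{-1}Sb$, Lemma 2 bounds the minimal residual by

$$H^CC^K\delta^{\ell-p-1}\|b\|.$$

Now $m(\ell-p-1)\ge K-Ckm^4\ge K-CK/\log K$. The residual is therefore at most $H^C(C\lambda)^K\|b\|$, and $\lambda\le CK^{-\theta}\log^{5\theta+3}K$.

For the span version, apply Lemma 2 directly to $X=A$ with $\delta=Ck^{-\alpha}$, $p\le\Lambda k$ and $\ell=K-1$. □

### A.4. Proof of Theorem 2

Exact backups are $\eta$-accurate, and $\sqrt\kappa H\eta=\eta^{1-o(1)}$. So the converse follows from Proposition 1.

For the upper bound, take the least $K\ge K_0$ for which the factor in Proposition 3 is at most $\eta$. This $K$ has the form (3). Put $\xi=20^{-K}H^{-2}$, so that $\xi=\eta^{o(1)}$.

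**Step 1: Cleaning the responses.** Partition $\mathcal X$ into $\eta^{-o(1)}$ cubes on which every function in $\mathcal G(\beta,d,B)$ oscillates by at most $\xi$. Let $\Omega$ be the union of the cubes of $\mu$-mass at least $\eta^{3/2}$. Then $\mu(\Omega^c)\le\eta^{3/2-o(1)}$.

On a cube in $\Omega$, the $\mu$-average $\bar g$ of a response $g$ is within $\eta^{1/4}\le\xi$ of the average of $Tf$. Clip $g$ there to $[\bar g-2\xi,\bar g+2\xi]$. This interval contains the values of $Tf$ on the cube. So on $\Omega$ the cleaned response has error at most $4\xi$ uniformly and at most $\eta$ in $L^2(\mu)$.

Extend all queries by zero outside $\Omega$, and let $\hat r$ be the cleaned response to $0$. Subtracting $\hat r$ from a cleaned response gives $A_0h$, for any $\|h\|\le1$, with error at most $8\xi$ uniformly and $2\eta$ in $L^2(\mu)$.

**Step 2: Making the answers linear.** During a run of Algorithm 1, maintain functions $h_1,\dots,h_t$ and points $x_1,\dots,x_t$. Given a query $f$, subtract a combination of the $h_i$ so that the remainder vanishes at all $x_i$. If the remainder is nonzero, normalize it to a function $h_{t+1}$ of norm one, and choose $x_{t+1}$ with $|h_{t+1}(x_{t+1})|\ge1/2$. Use one backup to obtain $A_0h_{t+1}+\epsilon_{t+1}$. Answer $f$ by linearity.

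At the end of the run, let $c_i(f)$ be the coefficients of the interpolant of an arbitrary $f$ at these points. The interpolation system is triangular, so $|c_i(f)|\le2(\|f\|+\sum_{j<i}|c_j(f)|)$. Thus $\sum_i|c_i(f)|\le3^K\|f\|$. All answers agree with the operator $Af=A_0f+\sum_ic_i(f)\epsilon_i$, and

$$\|A-A_0\|\le8\cdot3^K\xi\le2^{-K}/H,\qquad\|(A-A_0)f\|_\mu\le2\cdot3^K\eta\|f\|.\tag{10}$$

So Proposition 3 applies to every such run with budget between $K_0$ and $K$.

**Step 3: A short first run.** Run the deterministic version with right-hand side $\hat r$ and enough queries to make the residual at most $\xi$. Since $\log(H/\xi)=o(\log(1/\eta))$, this takes $o(K)$ queries. The output has norm at most $2H(\|\hat r\|+\xi)\le3$. By (10), it is within $CH3^K\xi$ of $(I-A_0)^{-1}r$, a function bounded by one.

Clip the output to $[-1,1]$ and call it $q_1$. Let $g$ be the cleaned response to $q_1$, and put $b=g-q_1$. Then

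$$\|b\|\le CH3^K\xi\le4^{-K}/H.$$

**Step 4: Refinement.** Run the chosen version afresh on $b$ with budget $K$, and let $A$ be the operator of this run. Its output $u$ has residual at most $\eta\|b\|$, so $\|u\|\le4H\|b\|\le4^{1-K}$.

Let $q=q_1+u$, extended by zero. On $\Omega$,

$$Tq-q=(Tq_1-g)+\big(b-(I-A)u\big)+(A_0-A)u.$$

The first term has $L^2(\mu)$ norm at most $\eta$. The second has norm $o(\eta)$, and so does the third by (10). Outside $\Omega$, we have $|Tq-q|\le2$.

The probability measure $\nu=(1-\gamma)\sum_t\gamma^t\rho P^t$ satisfies $\nu\le\kappa\mu$ and $v^\pi-\rho(q)=H\nu(Tq-q)$. With $\hat v=\rho(q)$, Cauchy–Schwarz gives

$$|\hat v-v^\pi|\le(1+o(1))\sqrt\kappa H\eta+2\kappa H\eta^{3/2-o(1)}=(1+o(1))\sqrt\kappa H\eta.$$

The total number of backups is $K+o(K)$. □

### A.5. Proof of Corollary 1

Split the data into folds of size $n'=\lfloor n/\log n\rfloor$, and use a new fold for each backup. For a query $f$, the targets $r_i+\gamma\int f(s_i',a)\pi(da|s_i')$ lie in $[-1,1]$ and have regression function $Tf$.

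Put $\varepsilon=(\log^2n/n)^{\beta/(2\beta+d)}$. Fit by least squares over the networks of Lemma 3, clipped to $[-1,1]$. Counting the positions and values of their weights shows that this class has log-cardinality at most $C\varepsilon^{-d/\beta}\log n$. By Lemma 4 and the density bound, all backups are $\eta$-accurate with $\eta=C\varepsilon$, with probability $1-o(1)$.

The method of A.4 uses $\mu$ only in Step 1. Instead, reserve one fold and let $\Omega$ consist of the cubes of empirical mass at least $2\eta^{3/2}$. In each backup, replace $\bar g$ by the average of the targets in the cube.

There are $n^{o(1)}$ cubes, $n'\eta^{3/2}\ge n^{1/4}$, and $\xi=n^{-o(1)}$. By the Chernoff and Hoeffding inequalities, the following hold with probability $1-o(1)$:

- every retained cube has mass at least $\eta^{3/2}$;
- every discarded cube has mass at most $4\eta^{3/2}$;
- in every backup and retained cube, the target average is within $\xi$ of the $\mu$-average of $Tf$.

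These are the properties that A.4 uses. Substituting $\log(1/\eta)\sim\frac\beta{2\beta+d}\log n$ and $\theta_{\rm ran}=\frac{2\beta+d}{2d}$ into (3) gives the number of fits. It is $o(\log n)$, so there are enough folds. □

## Appendix B. Supporting lemmas

The first lemma is a perturbed form of the estimate of Pajor and Tomczak-Jaegermann (1986).

**Lemma 1.** *Let $F:\ell_2^p\to\ell_\infty^N$ be linear, let $\epsilon\ge0$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^p$. For a universal constant $C$,*

$$\mathbb E\sup_{\|\hat F-F\|\le\epsilon}\ \sup_{\|z\|_2\le1}{\rm dist}_\infty\big(\hat Fz,{\rm span}\{\hat Fg_i\}\big)\le C\Big(\|F\|\sqrt{\frac{\log2N}k}+\epsilon\sqrt p\Big).$$

*Proof.* By duality, the inner supremum is the largest value of $\|\hat F^\top y\|_2$ over $\|y\|_1\le1$ with $\hat F^\top y\perp g_1,\dots,g_k$. Define

$$\Gamma=\sup_{\|y\|_1\le1}\Big(\sqrt{2/\pi}\,\|F^\top y\|_2-\frac1k\sum_i|\langle F^\top y,g_i\rangle|\Big).$$

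Symmetrization and contraction give $\mathbb E\Gamma\le2k^{-1/2}\mathbb E\|Fg_1\|_\infty\le2\|F\|\sqrt{2\log(2N)/k}$. For $y$ as above, $|\langle F^\top y,g_i\rangle|\le\epsilon\|g_i\|_2$. Hence

$$\|\hat F^\top y\|_2\le\epsilon+\sqrt{\pi/2}\,\Big(\Gamma+\frac\epsilon k\sum_i\|g_i\|_2\Big).$$

Take expectations. □

The next lemma combines the classical determinant argument for superlinear convergence (see Nevanlinna, 1993) with the volume argument of Carl and Triebel (1980).

**Lemma 2.** *Let $X$ act on $\mathcal B(\Omega)$ with $\|X\|\le3$ and $\|(I-X)^{-1}\|\le4H$. Suppose $X$ is within $1/40$ of an operator of rank at most $p_0$. Suppose also that $X=D+Y$, with $\|D\|\le\delta\le1/400$ and ${\rm rank}\,Y\le p$. Then for every $\ell$ there is a real polynomial $\psi$ of degree at most $\ell$ such that*

$$\|\psi(X)-(I-X)^{-1}\|\le(8H)^{8p_0}(16/\delta)^{p+1}(2\delta)^\ell.$$

*Proof.* Passing to complex-valued functions preserves these operator norms. For $|z|\le1/(2\delta)$, put $Y_z=z(I-zD)^{-1}Y$. Then $\|Y_z\|\le4/\delta$ and $I-zX=(I-zD)(I-Y_z)$.

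Factor $Y=UV$ through $\mathbb R^p$. Let $\lambda_1(z),\dots,\lambda_p(z)$ be the eigenvalues of the matrix $zV(I-zD)^{-1}U$. The nonzero ones are the nonzero eigenvalues of $Y_z$. By Cayley–Hamilton, the polynomial $w_z(t)=t\prod_i(t-\lambda_i(z))$ annihilates $Y_z$. Its coefficients are analytic in $z$.

Put $\Delta(z)=w_z(1)$ and $\tilde w_z(t)=(w_z(1)-w_z(t))/(1-t)$. The function

$$\Phi(z)=\tilde w_z(Y_z)(I-zD)^{-1}$$

is analytic on the disc and satisfies $\Phi(z)(I-zX)=\Delta(z)I$. Expanding $w_z$ and using $|\lambda_i(z)|\le4/\delta$ gives $\|\Phi(z)\|\le(8/\delta)^{p+1}$.

The $i$-th Taylor coefficient of $\Phi$ is a real polynomial in $X$ of degree at most $i$. By Cauchy's estimate, the sum of the coefficients up to order $\ell$ is within $(8/\delta)^{p+1}(2\delta)^\ell$ of $\Phi(1)=\Delta(1)(I-X)^{-1}$.

It remains to bound $|\Delta(1)|$ from below. Since $\|(I-Y_1)^{-1}\|\le8H$, every factor $|1-\lambda_i(1)|$ is at least $1/(8H)$. Let $n_0$ be the number of eigenvalues with $|\lambda_i(1)|\ge1/2$, and consider their real invariant subspace, of dimension $n_0$.

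We have $\|Y_1-X\|\le9\delta$, so $Y_1$ is within $1/20$ of an operator of rank at most $p_0$ and norm at most four. That operator maps the unit ball of the subspace to a set with an internal $1/20$-net of size at most $161^{p_0}$. The image of the ball under $Y_1$ is therefore covered, within the subspace, by $161^{p_0}$ balls of radius $1/4$. Comparing volumes gives $2^{-n_0}\le161^{p_0}4^{-n_0}$, so $n_0\le8p_0$.

Thus $|\Delta(1)|\ge(8H)^{-8p_0}2^{-p}$. Dividing the truncated series by $\Delta(1)$ proves the claim. □

**Lemma 3** (Theorem 3.1 in Petersen and Voigtlaender, 2018). *There is an integer $s_0=s_0(\beta,d,B)$ with the following property. For every $f\in\mathcal G(\beta,d,B)$ and $\varepsilon\in(0,1/2)$, some ReLU network is within $\varepsilon$ of $f$ in Lebesgue $L^2(\mathcal X)$. Its depth is bounded in terms of $\beta$ and $d$. It has at most $C\varepsilon^{-d/\beta}$ nonzero weights, all in $[-\varepsilon^{-s_0},\varepsilon^{-s_0}]\cap2^{-s_0\lceil\log_2(1/\varepsilon)\rceil}\mathbb Z$.*

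**Lemma 4** (Least squares over a finite class). *Let the responses and all functions in a finite class $\mathcal F$ take values in $[-1,1]$, and let $f_*$ be the regression function. With probability at least $1-\delta$, the least-squares fit $\hat f$ from $n'$ i.i.d. samples satisfies*

$$\|\hat f-f_*\|_\mu^2\le3\min_{f\in\mathcal F}\|f-f_*\|_\mu^2+\frac{C\log(2|\mathcal F|/\delta)}{n'}.$$

*Proof.* The excess loss of $f$ is bounded by four, has mean $\|f-f_*\|_\mu^2$, and has variance at most sixteen times that mean. By Bernstein's inequality and a union bound, every empirical excess loss differs from its mean by at most half that mean plus $C\log(2|\mathcal F|/\delta)/n'$. Compare $\hat f$ with the best element of $\mathcal F$. □
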